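\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{ass}{Assumption}
\newtheorem{prob}{Problem}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\K}{\mathcal{K}}
\DeclareMathOperator{\Sgn}{Sgn}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\diam}{diam}

\title{Ideal multivariable sliding modes tolerate time-varying input gains that no sampled controller can}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ideal sliding modes and sampled controllers are compared for the system $\dot x=G(t)(u+\delta)$, where $\delta$ has a known bound and $G$ varies measurably in a known compact set of invertible matrices. The threshold actuator capacity for predefined performance under fast sampling is computed. It is finite exactly when the convex hull of the set contains no singular matrix. Otherwise, every sampled controller can be made to diverge, at every sampling rate. Ideal sliding modes escape this limit: a bounded dynamic relay controller gives global finite-time stability, under arbitrarily fast gain variations, whenever one linear time-invariant controller stabilizes all the frozen plants. For time-invariant finite-dimensional controllers, a homotopy obstruction then yields exact stabilizability criteria for gain--phase uncertainty in every dimension, for planar complex gains, and for pairs of matrices. In particular, such controllers can tolerate an arbitrarily reversing control direction if and only if the dimension is even. Finally, for stabilizable linear plants with fewer inputs than states and a slightly uncertain input matrix with concave modulus of continuity $\omega$, the best accuracy at small sampling period $\tau$ is shown to be of order $\tau+\omega(\tau)$.
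\end{abstract}

\section{Introduction}

Sliding-mode controllers are usually designed and certified in continuous time, with solutions understood in the sense of Filippov \cite{filippov,utkin}. The certificate is then expected to hold approximately on a digital processor, provided that sampling is fast. The same expectation accompanies barrier-function controllers \cite{obeid}, which keep the state in a set chosen in advance.

Ovalle, Gonzalez, Fridman and Haimovich \cite{ovalle} showed that this expectation fails when the bound of the perturbation is unknown; see also \cite{haimovich}. They revised the problem by assuming a known worst-case bound and a finite actuator capacity. For a scalar plant, fast sampling then recovers predefined performance. Other plants are to be reduced to the scalar one through a sliding variable.

This leaves a basic question. Once all bounds are known, can every guarantee of an ideal sliding mode be approximated by \emph{some} sampled controller? This paper shows that it cannot, and it measures the difference. The cause is the uncertain time-varying input gain, which is harmless in the scalar case.

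Three classical approaches deal with an uncertain matrix gain:
\begin{itemize}
\item \textbf{Definiteness.} Unit control \cite{utkin} and sampled funnel control \cite{lanza,dennstadt} use a gain with definite symmetric part. For a constant gain, unit control only needs a Hurwitz condition \cite{baida}.
\item \textbf{Hierarchy of controls} \cite{utkin}. Sliding is enforced on one surface after another, which requires known signs of the successive pivots of the gain.
\item \textbf{Search} \cite{martensson,oliveira}. A supervisor switches among finitely many precompensators. These schemes are not designed for gains that vary arbitrarily fast.
\end{itemize}
For a fixed autonomous plant, asymptotic stability in the sense of Filippov implies the existence of a smooth Lyapunov function \cite{cls}, so it survives fast sampling in the practical sense. Under an uncertain gain, the set of possible closed-loop velocities need not be convex, and that argument is lost. Differential game theory shows that a controller which is told the present uncertainty may do better than one which is not \cite{ks}. The controllers considered here measure only the state.

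The contributions are the following:
\begin{itemize}
\item The threshold actuator capacity for predefined performance under fast sampling, for every compact set of invertible gains and every modulus of continuity of the gain (Theorem~\ref{th:dig}).
\item A sliding-mode controller that turns linear stabilizability of the \emph{frozen} plants into finite-time stability under \emph{arbitrary measurable} gain variations (Theorem~\ref{th:ideal}, Corollary~\ref{cor:lti}).
\item Necessary and sufficient conditions for stabilization by time-invariant, finite-dimensional ideal controllers, for three classes of gain uncertainty (Theorem~\ref{th:exact}). These conditions are topological, whereas the sampled condition involves the convex hull.
\item The optimal order of sampled accuracy for linear plants with a small uncertainty in the input direction (Theorem~\ref{th:dir}).
\end{itemize}

Several ingredients are known. The half-space argument in Theorem~\ref{th:dig} is that of Blackwell \cite{blackwell} and of extremal aiming \cite{ks}, combined with a finite search in the spirit of \cite{martensson}. Theorem~\ref{th:ideal} applies the level-by-level reasoning of the hierarchy of controls to auxiliary surfaces, which resemble integral sliding variables \cite{utkinshi} and parallel feedforward \cite{barkana}. The obstruction is a parametrized form of the index argument of Krasnosel'ski\u{\i} and Zabre\u{\i}ko \cite{kz}; related homotopy obstructions appear in \cite{coron,kvalheim}.

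\section{Motivation Example}

\subsection{Considered System}

Consider the vector version of the plant of \cite{ovalle},
\begin{equation}\label{eq:sys}
\dot x=G(t)\bigl(u+\delta(t)\bigr),\qquad x,u,\delta\in\R^m .
\end{equation}
Vector norms are Euclidean and matrix norms are the induced ones.

\begin{ass}\label{ass:sys}
The signals $G$ and $\delta$ are measurable, with $G(t)\in\G$ and $|\delta(t)|\le\bar\delta$. The constant $\bar\delta>0$ and the nonempty compact set $\G$ of invertible matrices are known.
\end{ass}

Let $g_1>0$ and $g_2$ be the smallest and largest singular values that occur in $\G$. State-dependent uncertainties become signals of this kind along each solution, so the positive results obtained under Assumption~\ref{ass:sys} cover them.

An \emph{ideal controller} is a time-invariant inclusion
\begin{equation}\label{eq:K}
(u,\dot z)\in\K(x,z),\qquad z\in\R^\nu,\quad \nu\ge0,
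\end{equation}
where $\K$ is upper semicontinuous with nonempty compact convex values. This includes the Filippov regularization of every locally bounded, measurable, time-invariant dynamic feedback. A solution is an absolutely continuous $X=(x,z)$ which satisfies \eqref{eq:sys} and \eqref{eq:K} almost everywhere for some measurable $u$. The unit relay is $\Sgn(\sigma)=\{\sigma/|\sigma|\}$ for $\sigma\ne0$, and $\Sgn(0)$ is the closed unit ball.

\begin{prob}[Ideal stabilization problem, ISP]
An ideal controller solves the ISP if there are $\rho>0$ and $\beta\in\mathcal{KL}$ such that $|X(t)|\le\beta(|X(0)|,t)$ for all admissible $(G,\delta)$ and all solutions with $|X(0)|\le\rho$.
\end{prob}

A \emph{sampled controller} with period $\tau$ and capacity $c$ holds on $[k\tau,(k+1)\tau)$ a value $u_k$ with $|u_k|\le c$. This value may be any function of $x(0),x(\tau),\dots,x(k\tau)$.

\begin{prob}[Predefined performance problem under sampling, PPPS]
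A sampled controller solves the PPPS with width $\varepsilon$ if $x(0)=0$ implies $|x(t)|\le\varepsilon$ for all $t\ge0$ and all admissible uncertainties.
\end{prob}

This asks for less than the invariance of a final set required in \cite{ovalle}, which makes the negative results stronger.

\subsection{Sliding Modes under an Uncertain Rotation}\label{sec:ex}

Identify $\R^2$ with $\Cx$, and let $G(t)=e^{i\theta(t)}$ with $|\theta(t)|\le\bar\theta<\pi$. This describes a planar actuator with uncertain orientation. If $\bar\theta\ge\pi/2$, no static feedback solves the ISP: for $\delta=0$, the solutions for $G=-i$ are the time reversals of those for $G=i$. Consider instead
\begin{equation}\label{eq:ex}
\sigma=x+z,\qquad u\in-c\Sgn(\sigma),\qquad \dot z=u+v,\qquad v\in M\Sgn(x).
\end{equation}
Put $a=\cos(\bar\theta/2)$. Since $\dot\sigma=(1+G)u+G\delta+v$ and $\operatorname{Re}(1+G)\ge2a^2$,
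\[
\tfrac{d}{dt}|\sigma|\le-2a^2c+\bar\delta+M\qquad\text{when }\sigma\ne0 .
\]
Once $\sigma\equiv0$, solving $\dot\sigma=0$ for $u$ gives
\[
\dot x=\frac{G}{1+G}(\delta-v),\qquad \operatorname{Re}\frac{G}{1+G}=\frac12,\qquad\Bigl|\frac{G}{1+G}\Bigr|\le\frac1{2a}.
\]
Thus $\frac{d}{dt}|x|\le-M/2+\bar\delta/(2a)$ when $x\neq0$. Take $M$ slightly above $\bar\delta/a$. Then \eqref{eq:ex} gives global finite-time stability, for every measurable $\theta$, as soon as
\begin{equation}\label{eq:excap}
c>\frac{1+a}{2a^3}\,\bar\delta .
\end{equation}
For $\bar\theta=\pi/2$ this reads $c>(1+\sqrt2)\bar\delta$.

\subsection{Unsolvability under Sampling}

Keep $\bar\theta=\pi/2$. Let $(G,\delta)=(i,-i\bar\delta)$ on the first half of each sampling interval, and $(G,\delta)=(-i,i\bar\delta)$ on the second half. The effect of the held input cancels, and
\[
x((k+1)\tau)=x(k\tau)+\tau\bar\delta\qquad\text{for every }u_k .
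\]
The state diverges at a speed that does not depend on the controller, its capacity or the sampling period. Under the very same signals, \eqref{eq:ex} keeps $x\equiv0$ when started at the origin.

\section{Multivariable Predefined Performance under Sampling}

The example uses a gain that changes within one sampling interval. To identify how much change can be tolerated, the following information is added.

\begin{ass}\label{ass:mod}
A nondecreasing function $\omega:(0,\infty)\to[0,\infty)$ is known such that $\|G(t)-G(t')\|\le\omega(|t-t'|)$ for $t\ne t'$.
\end{ass}

Write $\omega_0=\lim_{s\downarrow0}\omega(s)$, which may be positive. The choice $\omega\equiv\diam\G$ imposes no restriction. For $r\ge0$ define
\begin{equation}\label{eq:gamma}
\gamma(r)=\min\Bigl|\sum_{i=0}^m\alpha_i\frac{G_i^\top p}{|G_i^\top p|}\Bigr| .
\end{equation}
The minimum is taken over unit vectors $p$, weights $\alpha_i\ge0$ with sum one, and $G_0,\dots,G_m\in\G$ with $\|G_i-G_j\|\le r$. The function $\gamma$ is nonincreasing, and $\gamma(0)=1$. It is right-continuous, because minimizers for $r_k\downarrow r$ accumulate at a point that is feasible for $r$.

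\begin{theo}\label{th:dig}
Let Assumptions~\ref{ass:sys} and~\ref{ass:mod} hold, and put $\gamma_0=\gamma(\omega_0)$.
\begin{enumerate}
\item[(a)] If $c\gamma_0>\bar\delta$, there are $\tau_0,k_0>0$ such that, for every $\tau\le\tau_0$, a sampled controller with capacity $c$ solves the PPPS with width $k_0\tau$. From any initial state, $|x(t)|\le k_0\tau$ holds after a finite time.
\item[(b)] If $c\gamma_0<\bar\delta$, there are a unit vector $p$ and, for every $h>0$, an admissible $h$-periodic pair $(G,\delta)$ with the following property. For every multiple $T>0$ of $h$ and every input of bounded variation on $[0,T]$ with $|u|\le c$,
\begin{equation}\label{eq:drift}
p^\top\bigl(x(T)-x(0)\bigr)\ \ge\ g_1(\bar\delta-c\gamma_0)\,T-g_2h\operatorname{Var}_{[0,T]}(u).
\end{equation}
The last term can be omitted if $u$ is held with period $h$. Hence the PPPS is unsolvable for every $\tau$ and every $\varepsilon$. If $\gamma_0=0$, no bound on $u$ is needed.
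\end{enumerate}
\end{theo}

\begin{proof}
(a) Choose $r>\omega_0$ such that $2\mu:=c\gamma(r)-\bar\delta>0$. Let $w_1,\dots,w_N$ be a $\mu$-net of the sphere of radius $c$. Put
\[
b=g_1\mu,\qquad V=g_2(c+\bar\delta)\ge b,\qquad K=\lceil4NV/b\rceil,
\]
and choose $\tau_0$ with $\omega(K\tau_0)\le r$.

The controller works in blocks of $K$ sampling intervals. At the beginning of a block it sets $j=1$ and $p=x/|x|$, with $p$ any unit vector if $x=0$. On each interval it applies $w_j$. It increases $j$ by one whenever $p^\top x$ has failed to decrease by at least $b\tau$ over that interval.

Let $F$ be the closure of the set of values of $G$ during the block, so that $\diam F\le r$. By Carath\'eodory's theorem, the point $q$ of $\co\{G^\top p/|G^\top p|:G\in F\}$ nearest to the origin satisfies $|q|\ge\gamma(r)$. Every point $y$ of this convex hull satisfies $y^\top q\ge|q|^2$. If $w_j$ is within $\mu$ of $-cq/|q|$, then
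\[
p^\top G(w_j+\delta)\le|G^\top p|\bigl(-c\gamma(r)+\mu+\bar\delta\bigr)\le-b\qquad\text{for all }G\in F .
\]
This index is never abandoned during the block, so fewer than $N$ intervals fail. Since $|\dot x|\le V$, the displacement $\Delta$ over the block satisfies
\[
|\Delta|\le KV\tau,\qquad p^\top\Delta\le-Kb\tau+2NV\tau\le-Kb\tau/2 .
\]
Therefore
\[
|x+\Delta|^2\le|x|^2-Kb\tau|x|+(KV\tau)^2 .
\]
Let $R=2KV^2\tau/b\ge KV\tau$. For $|x|\ge R$, the right-hand side is at most $|x|^2-(KV\tau)^2$. For $|x|\le R$ it is at most $R^2$, by convexity in $|x|$. Thus the states at the beginnings of the blocks enter the ball of radius $R$ in finite time and remain there. From then on, $|x(t)|\le2R$.

(b) Take a minimizer in \eqref{eq:gamma} for $r=\omega_0$, and put
\[
y_i=\frac{G_i^\top p}{|G_i^\top p|},\qquad \kappa=\Bigl(\sum_i\frac{\alpha_i}{|G_i^\top p|}\Bigr)^{-1}\ge g_1 .
\]
In each period, use $(G,\delta)=(G_i,\bar\delta y_i)$ during the fraction $\kappa\alpha_i/|G_i^\top p|$ of the time. Any two values of $G$ differ by at most $\omega_0$, so this pair is admissible.

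Let $\psi(t)=G(t)^\top p$. The mean of $\psi^\top\delta$ is $\kappa\bar\delta$. The mean of $\psi$ is $\bar\psi=\kappa\sum_i\alpha_iy_i$, whose norm is $\kappa\gamma_0$. Hence
\[
p^\top\bigl(x(T)-x(0)\bigr)\ge\kappa(\bar\delta-c\gamma_0)T+\int_0^T(\psi-\bar\psi)^\top u\,dt .
\]
The integral vanishes if $u$ is held with period $h$. In general, $\int_0^t(\psi-\bar\psi)$ vanishes at the multiples of $h$ and has norm at most $g_2h$. Integration by parts gives \eqref{eq:drift}.
\end{proof}

The threshold capacity is therefore $\bar\delta/\gamma(\omega_0)$. The case of equality is not decided here.

\begin{cor}\label{cor:hull}
Under Assumption~\ref{ass:sys} alone, the PPPS is solvable for some $(\varepsilon,\tau,c)$ if and only if $\co\G$ contains no singular matrix. If Assumption~\ref{ass:mod} holds with $\omega_0=0$, it is solvable for every $\G$, every $c>\bar\delta$ and every $\varepsilon>0$, provided that $\tau$ is small enough.
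\end{cor}

\begin{proof}
After rescaling the weights and using Carath\'eodory's theorem, $\gamma(\diam\G)=0$ means that $\bar G^\top p=0$ for some $\bar G\in\co\G$ and some unit vector $p$. The second claim follows from $\gamma(0)=1$.
\end{proof}

\begin{rem}
Inequality \eqref{eq:drift} is not limited to sampling. Letting $h\to0$ defeats every controller with $|u|\le c$ whose input has variation at most $\Lambda(1+T)$ on $[0,T]$, for a constant $\Lambda$ independent of the uncertainty. This covers rate-limited actuators and event-triggered controllers with a minimum inter-event time. It also covers any locally Lipschitz barrier feedback that keeps the state in a compact final set.
\end{rem}

\begin{rem}
In Section~\ref{sec:ex} with $0<\bar\theta<\pi/2$, one has $\gamma_0=\cos\bar\theta=2a^2-1$. The sampled threshold $\bar\delta/(2a^2-1)$ is strictly larger than the bound in \eqref{eq:excap}, because
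\[
2a^3-(1+a)(2a^2-1)=(1-a)(1+2a)>0 .
\]
Thus, for suitable capacities, an arbitrarily small uncertain rotation already separates ideal from sampled control.
\end{rem}

\section{Modifying the Unit Controller}

Throughout this section only Assumption~\ref{ass:sys} is imposed.

\subsection{A Chain of Sliding Surfaces}

Controller \eqref{eq:ex} passes from prescribing $u$ to prescribing $\dot x$ through the intermediate quantity $\dot x+u$. The general design uses a path of such quantities.

\begin{ass}\label{ass:path}
There are continuous $P,Q:[0,1]\to\R^{m\times m}$, with $Q(0)=0$ and $P(1)=0$, such that $P(s)G+Q(s)$ is invertible for all $s\in[0,1]$ and all $G\in\G$.
\end{ass}

By compactness, there are $0=s_0<\dots<s_L=1$ such that the matrices $P_j=P(s_j)$, $Q_j=Q(s_j)$ and $H_j=P_jG+Q_j$ satisfy
\begin{equation}\label{eq:step}
\|H_jH_{j+1}^{-1}-I\|\le\tfrac12\qquad\text{for all }G\in\G,\ 0\le j<L .
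\end{equation}
Note that $P_0$ and $Q_L$ are invertible. Define
\[
b=\max_{G\in\G,\ 0\le j<L}\bigl\|(P_j-H_jH_{j+1}^{-1}P_{j+1})G\bigr\|,\qquad M_{-1}=0,\qquad M_j=2\bigl(M_{j-1}+(b+1)\bar\delta\bigr).
\]
The proposed controller has states $z_1,\dots,z_{L-1}\in\R^m$. With $z_0=0$, it reads
\begin{equation}\label{eq:chain}
\begin{aligned}
\sigma_j&=P_jx+z_j,\qquad v_j\in M_j\Sgn(\sigma_j), &&0\le j<L,\\
\dot z_j&=Q_ju+v_{j-1}, &&1\le j<L,\\
u&=-Q_L^{-1}v_{L-1}.
\end{aligned}
\end{equation}

\begin{theo}\label{th:ideal}
Let Assumptions~\ref{ass:sys} and~\ref{ass:path} hold. Then \eqref{eq:chain} solves the ISP globally and in finite time. More precisely, there is a constant $k$, depending only on $\G$ and the chosen $P_j,Q_j$, such that every solution satisfies
\[
|u|\le k\bar\delta,\qquad |X(t)|\le k|X(0)|,\qquad X(t)=0\ \text{ for }t\ge k|X(0)|/\bar\delta .
\]
\end{theo}

\begin{proof}
The pair $(u,\dot z)$ is a linear image of $(v_0,\dots,v_{L-1})$, so \eqref{eq:chain} is an ideal controller. The closed-loop inclusion is bounded, measurable in $t$, and upper semicontinuous in $X$ with compact convex values. Solutions therefore exist on $[0,\infty)$ \cite{filippov}. All the $M_j$ are proportional to $\bar\delta$, and so are the resulting bounds on $|u|$ and $|\dot X|$. Moreover, $(\sigma_0,\dots,\sigma_{L-1})$ is a system of linear coordinates for $X$.

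Put $v_{-1}=0$ and $\sigma_L\equiv0$. Then, almost everywhere,
\begin{equation}\label{eq:sig}
\dot\sigma_j=H_ju+P_jG\delta+v_{j-1},\qquad 0\le j\le L .
\end{equation}
For $j=0$ this uses $Q_0=0$. For $j=L$ it is the last line of \eqref{eq:chain}, since $P_L=0$.

Suppose that $\sigma_{j+1}=0$ on $[T_{j+1},\infty)$, which holds for $j=L-1$ with $T_L=0$. Almost everywhere on that interval, \eqref{eq:sig} gives $u=-H_{j+1}^{-1}(v_j+P_{j+1}G\delta)$, and hence
\[
\dot\sigma_j=-H_jH_{j+1}^{-1}v_j+(P_j-H_jH_{j+1}^{-1}P_{j+1})G\delta+v_{j-1}.
\]
By \eqref{eq:step}, wherever $\sigma_j\ne0$,
\[
\tfrac{d}{dt}|\sigma_j|\le-\tfrac12M_j+b\bar\delta+M_{j-1}=-\bar\delta .
\]
Thus $\sigma_j=0$ on $[T_j,\infty)$, with $T_j=T_{j+1}+|\sigma_j(T_{j+1})|/\bar\delta$.

The bound on the speed gives $|\sigma_j(T_{j+1})|\le|\sigma_j(0)|+k'\bar\delta T_{j+1}$ for a constant $k'$. By downward induction, $T_0$ is at most a constant times $|X(0)|/\bar\delta$, and $X=0$ from $T_0$ on. The same bound on the speed gives $|X(t)|\le k|X(0)|$.
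\end{proof}

The proof uses only the value of $G$ at the current instant. This is why a condition on frozen plants is enough.

\begin{cor}\label{cor:lti}
The conclusion of Theorem~\ref{th:ideal} holds in each of the following cases:
\begin{enumerate}
\item[(a)] No matrix in $\G$ has a negative real eigenvalue, or none has a positive one.
\item[(b)] The set $\co\G$ contains no singular matrix.
\item[(c)] One proper, finite-dimensional, linear time-invariant controller internally stabilizes $\dot x=Gu$ for every constant $G\in\G$.
\end{enumerate}
\end{cor}

\begin{proof}
For (a), take $P=(1-s)I$, with $Q=sI$ or $Q=-sI$, respectively. For (b), take $P=(1-s)I$ and $Q=sG_0$ with a fixed $G_0\in\G$.

For (c), write the controller as $u=-D_c^{-1}N_cx$, with $D_c,N_c$ stable, proper and left coprime. Internal stability means that $(N_c(\lambda)G+\lambda D_c(\lambda))/(1+\lambda)$ is invertible on the closed right half-plane, including $\lambda=\infty$ \cite{vidyasagar}. Take $P=N_c(\lambda)/(1+\lambda)$ and $Q=\lambda D_c(\lambda)/(1+\lambda)$ along $\lambda=s/(1-s)$.
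\end{proof}

\subsection{An Obstruction for Ideal Controllers}

For $n\ge2$, let $R_n(\theta)$ be the rotation of $\R^n$ by the angle $\theta$ in the first coordinate plane. One fact from topology is needed:
\begin{quote}
(J) If $d$ is odd, the map $S^1\times S^{n-1}\to\R^n\setminus\{0\}$ given by $(\theta,X)\mapsto R_n(d\theta)X$ is not homotopic to $(\theta,X)\mapsto X$.
\end{quote}
Indeed, the Hopf construction is a homotopy invariant of such maps. On loops of rotations it is Whitehead's homomorphism $\pi_1(SO(n))\to\pi_{n+1}(S^n)$, which is an isomorphism \cite{whitehead}. The loop $R_n(d\theta)$ is nontrivial in $\pi_1(SO(n))$ for odd $d$.

\begin{prop}\label{prop:obs}
Suppose that some ideal controller solves the ISP. Then:
\begin{enumerate}
\item[(a)] The sign of $\det G$ is the same for all $G\in\G$.
\item[(b)] If $m\ge2$, some neighborhood of $\G$ contains no loop that is freely homotopic in $GL_m(\R)$ to $\theta\mapsto R_m(d\theta)$ with $d$ odd.
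\end{enumerate}
\end{prop}

\begin{proof}
Only constant gains and $\delta=0$ are used. Let $n=m+\nu$ and $\hat G=\diag(G,I_\nu)$, so that the closed loop is $\dot X\in\hat G\K(X)$. Let $\Sigma$ be the sphere $|X|=\rho$, and choose $T>0$ with $\beta(\rho,T)<\rho$. Composing $\K$ with the projection onto the ball of radius $\beta(\rho,0)+1$ does not change the solutions that start on $\Sigma$. Hence $\K$ may be assumed bounded.

\emph{Step 1: smoothing.} Let $f_k$ be the convolution of a measurable selection of $\K$ with a smooth probability density supported in the ball of radius $1/k$. Let $\mathcal U_k$ be the open $1/k$-neighborhood of $\G$. It is claimed that, for all large $k$, the flow $\varphi^G_t$ of $\dot X=\hat Gf_k(X)$ satisfies
\begin{equation}\label{eq:inside}
|\varphi_t^G(X)|<\rho\qquad\text{for all }G\in\mathcal U_k,\ X\in\Sigma,\ t\in[T,2T].
\end{equation}
Otherwise, along a subsequence, there are gains $G_k\to G\in\G$ and solutions $X_k$ starting on $\Sigma$, with $|X_k(t_k)|\ge\rho$ and $t_k\to t_*\in[T,2T]$. One may assume that $X_k\to X$ uniformly on $[0,2T]$ and that $f_k(X_k)$ converges weakly to some $y$. By upper semicontinuity and convexity, the distance from $f_k(X_k(t))$ to $\K(X(t))$ tends to zero for each $t$. Mazur's lemma then gives $y(t)\in\K(X(t))$ almost everywhere. Since $\dot X=\hat Gy$, the limit is a closed-loop solution starting on $\Sigma$ with $|X(t_*)|\ge\rho$, which is a contradiction.

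Fix such a $k$, large enough for $\mathcal U=\mathcal U_k$ to consist of invertible matrices, and write $f=f_k$.

\emph{Step 2: a homotopy.} On $\mathcal U\times\Sigma$ define
\[
\Theta_t(G,X)=\frac{\varphi_t^G(X)-X}{t}\quad(0<t\le T),\qquad \Theta_0(G,X)=\hat Gf(X).
\]
This family is jointly continuous. A zero of $\Theta_t$ would be an equilibrium, or a periodic point of period at most $T$. Its orbit would be on $\Sigma$ at some time in $[T,2T]$, contrary to \eqref{eq:inside}. By \eqref{eq:inside}, the vector $s\varphi_T^G(X)-X$ is also nonzero for $s\in[0,1]$. Hence $\hat Gf(X)$ and $-X$ are homotopic as maps $\mathcal U\times\Sigma\to\R^n\setminus\{0\}$.

Restricting this homotopy to any fixed $G_0\in\mathcal U$ shows that $f|_\Sigma$ is homotopic to $X\mapsto-\hat G_0^{-1}X$. It follows that
\begin{equation}\label{eq:hom}
(G,X)\mapsto\hat G\hat G_0^{-1}X\quad\text{is homotopic to}\quad(G,X)\mapsto X .
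\end{equation}

\emph{Step 3: conclusion.} For each fixed $G$, comparing degrees in \eqref{eq:hom} gives $\det(GG_0^{-1})>0$. This proves (a).

Suppose that $\mathcal U$ contains a loop as in (b), and take $G_0$ on it. Then $\det G_0>0$, so $\hat G_0^{-1}$ can be joined to the identity in $GL_n(\R)$. Restricting \eqref{eq:hom} to the loop shows that $R_n(d\theta)X$ is homotopic to $X$. This contradicts (J).
\end{proof}

\subsection{Necessary and Sufficient Conditions}

The scalar bounds $g_1\le g\le g_2$ have a natural vector version, in which the amplification and the rotation produced by $G$ are constrained jointly. Let $S\subset\Cx\setminus\{0\}$ be compact and symmetric about the real axis. Define the \emph{gain--phase class}
\[
\G_m(S)=\bigl\{G\in\R^{m\times m}:\ |Gw|\,e^{i\angle(w,Gw)}\in S\ \text{ for all }|w|=1\bigr\}.
\]
These are the matrices whose scaled relative graph \cite{ryu} lies in $S$. They form a compact set of invertible matrices, which is assumed nonempty. A compact set $S\subset\Cx\setminus\{0\}$ is said to \emph{enclose the origin} if $0$ lies in a bounded component of $\Cx\setminus S$.

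\begin{theo}\label{th:exact}
Let Assumption~\ref{ass:sys} hold.
\begin{enumerate}
\item[(a)] Let $\G=\G_m(S)$ with $m$ even, or let $m=2$ and let $\G$ be any compact set $S\subset\Cx\setminus\{0\}$ acting by multiplication. The ISP is solvable if and only if $S$ does not enclose the origin.
\item[(b)] Let $\G=\G_m(S)$ with $m$ odd. The ISP is solvable if and only if $S$ does not contain real numbers of both signs.
\item[(c)] Let $\G=\{G_1,G_2\}$. The ISP is solvable if and only if $\det G_1\det G_2>0$.
\end{enumerate}
In every solvable case, \eqref{eq:chain} gives global finite-time stability.
\end{theo}

\begin{proof}
\emph{Case (a).} Identify $\R^m$ with $\Cx^{m/2}$. Suppose that $S$ does not enclose the origin. Then there is a path $\lambda:[0,1)\to\Cx\setminus S$ which starts at $0$ and eventually runs to $+\infty$ along the real axis. Put
\[
P=\frac{1}{1+|\lambda|}\,I,\qquad Q=-\frac{\lambda}{1+|\lambda|}\,I ,
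\]
extended continuously by $(P,Q)=(0,-I)$ at $s=1$. If $PG+Q$ were singular, then $Gw=\lambda w$ for some unit vector $w$, and this would force $\lambda\in S$. Thus Assumption~\ref{ass:path} holds.

Conversely, let $\Omega$ be a bounded component of $\Cx\setminus S$ containing $0$, and let $0<\eta<\operatorname{dist}(0,S)$. Take a grid of closed squares of diameter less than $\eta$, with $0$ in the interior of one of them. The oriented boundary of the union of the squares that meet $\overline\Omega$ has winding number one about $0$. Its edges lie outside $\overline\Omega$ and in squares that meet $\overline\Omega$, so they are within $\eta$ of $\partial\Omega\subset S$. This boundary splits into closed loops, and one of them, $\lambda(\theta)$, has odd winding number $d$.

Put $\lambda^+=\operatorname{Re}\lambda+i|\operatorname{Im}\lambda|$, and consider the loop of matrices
\[
\Lambda(\theta)=\diag\bigl(\lambda(\theta),\lambda^+(\theta),\dots,\lambda^+(\theta)\bigr).
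\]
The loop $\lambda^+$ stays in the closed upper half-plane with $0$ removed, which is contractible. Therefore $\Lambda$ is homotopic to $R_m(d\theta)$ in $GL_m(\R)$.

Each $\Lambda(\theta)$ equals $(\operatorname{Re}\lambda)I+(\operatorname{Im}\lambda)J$, where $J=\diag(i,\pm i,\dots,\pm i)$ is orthogonal and skew-symmetric as a real matrix. Replacing $\lambda$ by a nearest point of $S$, with the same $J$, gives an element of $\G$ at distance less than $\eta$. Since $\eta$ is arbitrarily small, Proposition~\ref{prop:obs}(b) shows that the ISP is unsolvable.

\emph{Case (b).} Every real eigenvalue of a matrix in $\G$ belongs to $S$, so sufficiency follows from Corollary~\ref{cor:lti}(a). If $S$ contains real numbers $\lambda_1>0>\lambda_2$, then $\lambda_1I$ and $\lambda_2I$ belong to $\G$. Their determinants have opposite signs, and Proposition~\ref{prop:obs}(a) applies.

\emph{Case (c).} Necessity is Proposition~\ref{prop:obs}(a). For sufficiency one may assume $G_1\neq G_2$, by Corollary~\ref{cor:lti}(b). Write $G_2-G_1=UW^\top$, where $U,W\in\R^{m\times\ell}$ have full column rank, and put $Q=I-PG_1$. Then
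\[
PG_1+Q=I,\qquad \det(PG_2+Q)=\det(I_\ell+W^\top PU).
\]
The affine map $P\mapsto I_\ell+W^\top PU$ is onto, and the $\ell\times\ell$ matrices with positive determinant form a path-connected set. Hence the set of $P$ for which this determinant is positive is path-connected. It contains $P=0$ and, by hypothesis, $P=G_1^{-1}$, for which $Q=0$. A path from $G_1^{-1}$ to $0$ in this set verifies Assumption~\ref{ass:path}.
\end{proof}

Table~\ref{tab} compares these conditions with Corollary~\ref{cor:hull}. By Corollary~\ref{cor:lti}(b), the ISP is solvable whenever the PPPS is. For $m=1$ the converse holds too, by Proposition~\ref{prop:obs}(a), which explains why no gap appears in the scalar analysis of \cite{ovalle}. For every $m\ge2$ the converse fails, as the pair $\{I,R_m(\pi)\}$ shows.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\hline
Values of $G(t)$ & PPPS solvable & ISP solvable\\
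\hline
planar rotations, $|\theta|\le\bar\theta$ & $\bar\theta<\pi/2$ & $\bar\theta<\pi$\\
complex numbers in $S$ & $0\notin\co S$ & $S$ does not enclose $0$\\
$I$ or $-I$ & never & $m$ even\\
$G_1$ or $G_2$ & $n_-=0$ & $n_-$ even\\
\hline
\end{tabular}
\caption{Necessary and sufficient conditions for measurable gains, when the capacity may be chosen freely. Here $n_-$ is the number of negative real eigenvalues of $G_1^{-1}G_2$, counted with multiplicity.}\label{tab}
\end{table}

\begin{rem}
The necessity statements in Theorem~\ref{th:exact} concern time-invariant controllers with state in $\R^\nu$, and they require the whole closed-loop state to be attracted. They do not cover time-varying or hybrid continuous-time controllers, nor controllers that only keep $x$ bounded.
\end{rem}

\section{Reduction to a Sliding Variable}

A gap also occurs with a single input, and with arbitrarily small convex uncertainty, when the plant has more states than inputs. Consider
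\begin{equation}\label{eq:lin}
\dot x=Ax+B(t)\bigl(u+\delta(t)\bigr),\qquad x\in\R^n,\quad u\in\R^m,\quad m<n .
\end{equation}
The perturbation satisfies the matching condition \cite{drazenovic} at every instant. For constant $B$, the mismatch caused by sampling vanishes with $\tau$ \cite{su}.

\begin{ass}\label{ass:lin}
The pair $(A,B_0)$ is stabilizable, $B_0$ has rank $m$, and $c>\bar\delta>0$. The measurable signals $B$ and $\delta$ satisfy $|\delta(t)|\le\bar\delta$, $\|B(t)-B_0\|\le\eta$, and $\|B(t)-B(t')\|\le\omega(|t-t'|)$ for $t\ne t'$. The function $\omega:(0,\infty)\to[0,2\eta]$ is nondecreasing and concave.
\end{ass}

The choice $\omega\equiv2\eta$ allows arbitrary measurable variations. Let $\varepsilon^*(\tau)$ be the infimum of the widths for which a sampled controller with period $\tau$ and capacity $c$ solves the PPPS for \eqref{eq:lin}.

\begin{theo}\label{th:dir}
Let Assumption~\ref{ass:lin} hold. There are a matrix $C$ and constants $\eta_0,\tau_0,k_1,k_2>0$, depending only on $(A,B_0,c,\bar\delta)$, such that the following holds for $\eta\le\eta_0$ and $\tau\le\tau_0$. The controller $u\in-c\Sgn(Cx)$ solves the ISP for \eqref{eq:lin}, whereas
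\[
k_1\bigl(\tau+\omega(\tau)\bigr)\le\varepsilon^*(\tau)\le k_2\bigl(\tau+\omega(\tau)\bigr).
\]
\end{theo}

\begin{proof}
Choose $F$ and $\Pi=\Pi^\top>0$ with $(A+B_0F)^\top\Pi+\Pi(A+B_0F)=-2I$. Put
\[
C=(B_0^\top\Pi B_0)^{-1}B_0^\top\Pi,\qquad\sigma=Cx,\qquad D=B(CB)^{-1}.
\]
For small $\eta$, the matrix $D$ is a Lipschitz function of $B$, and $D=B_0$ when $B=B_0$. Eliminating $u+\delta$ gives
\begin{equation}\label{eq:red}
\dot x=(I-DC)Ax+D\dot\sigma .
\end{equation}
If $\xi\in\ker C$, then $\xi^\top\Pi B_0=0$. For small $\eta$ it follows that
\begin{equation}\label{eq:lyap}
\xi^\top\Pi(I-DC)A\xi=-|\xi|^2-\xi^\top\Pi(D-B_0)CA\xi\le-\tfrac12|\xi|^2 .
\end{equation}
Also, $\dot\sigma=u+d$, with $d=\delta+CAx+C(B-B_0)(u+\delta)$. Choose $\rho>0$ and $\eta_0$ so that $|d|\le(c+\bar\delta)/2$ whenever $|x|\le\rho$ and $|u|\le c$.

\emph{Ideal controller.} While $|x|\le\rho$ and $\sigma\ne0$, one has $\frac{d}{dt}|\sigma|\le-(c-\bar\delta)/2$. For small $|x(0)|$, the surface $\sigma=0$ is reached in time $O(|x(0)|)$, during which $x$ moves by $O(|x(0)|)$. Afterwards, \eqref{eq:red} and \eqref{eq:lyap} give uniform exponential decay.

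\emph{Upper bound.} Let $x(0)=0$ and $\sigma_k=\sigma(k\tau)$. Apply $u_k=-c\sigma_k/|\sigma_k|$, with $u_k=0$ if $\sigma_k=0$. While $|x|\le\rho$, and for $0\le s\le\tau$,
\[
|\sigma(k\tau+s)|\le\bigl||\sigma_k|-cs\bigr|+cs\le\max\{|\sigma_k|,2c\tau\}.
\]
Thus $|\sigma|\le2c\tau$, and clearly $|\dot\sigma|\le2c$. The average $D_\tau(t)=\frac1\tau\int_t^{t+\tau}D$ satisfies
\[
CD_\tau=I,\qquad\|D-D_\tau\|=O(\omega(\tau)),\qquad\|\dot D_\tau\|=O(\omega(\tau)/\tau).
\]
Hence $\xi=x-D_\tau\sigma$ lies in $\ker C$ and starts at zero. By \eqref{eq:red},
\[
\dot\xi=(I-DC)A\xi+(I-DC)AD_\tau\sigma+(D-D_\tau)\dot\sigma-\dot D_\tau\sigma .
\]
The last three terms are $O(\tau+\omega(\tau))$. By \eqref{eq:lyap}, the same is true of $\xi$, and therefore of $x$. Since $\omega\le2\eta$, this bound is smaller than $\rho$ if $\eta_0$ and $\tau_0$ are small. It then holds for all $t\ge0$.

\emph{Lower bound.} Let a sampled controller achieve width $\varepsilon$. Take unit vectors $q\in\R^m$ and $p\in\R^n$ with $p^\top B_0=0$, and put
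\[
B(t)=B_0+\frac{\omega(\tau)}{2\pi}\sin\Bigl(\frac{2\pi t}{\tau}\Bigr)pq^\top,\qquad\delta(t)=\bar\delta\sin\Bigl(\frac{2\pi t}{\tau}\Bigr)q .
\]
These signals are admissible, since concavity and monotonicity give $\omega(\tau)\min\{s/\tau,1\}\le\omega(s)$. The integral of $p^\top B(t)u_k$ over each sampling interval is zero, so
\[
p^\top x(k\tau)=\int_0^{k\tau}p^\top Ax\,dt+k\tau\,\frac{\bar\delta\,\omega(\tau)}{4\pi}.
\]
Dividing by $k\tau$ and letting $k\to\infty$ gives $\|A\|\varepsilon\ge\bar\delta\,\omega(\tau)/(4\pi)$. Here $A\ne0$, by stabilizability and $m<n$.

Finally, take $B\equiv B_0$ and $\delta\equiv\pm\bar\delta q$. Both choices receive the same $u_0$, and the resulting values of $x(\tau)$ differ by $2\bar\delta\int_0^\tau e^{As}B_0q\,ds$. Hence $\varepsilon\ge\bar\delta\tau|B_0q|/2$ for small $\tau$. The two estimates give the lower bound.
\end{proof}

\begin{rem}
For $m=1$, the variable $\sigma$ obeys a scalar equation of the type studied in \cite{ovalle}, and it is kept within $O(\tau)$. Nevertheless, the best guaranteed accuracy of the state is of order $\tau^\alpha$ when $\omega(s)$ is proportional to $s^\alpha$ near zero, with $0<\alpha\le1$. For measurable variations it is of order $\tau+\eta$, which does not vanish with $\tau$. The lower bound uses a single vibration, at the sampling frequency, which both tilts the actuator and perturbs it.
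\end{rem}

\section{Conclusions}

Known perturbation bounds and a finite actuator capacity reconcile continuous-time and sampled designs for the scalar plant, but not for multivariable ones. Under measurable gain variations, sampled controllers are limited by the convex hull of the set of gains. Ideal sliding modes can stabilize every family of frozen plants $\dot x=Gu$ that one linear controller stabilizes, however fast the gain varies. For gain--phase classes, planar complex gains and pairs of matrices, the exact limit of time-invariant ideal controllers has been found, and it is topological. A necessary and sufficient condition for an arbitrary compact set of gains remains open.

A framework for digital implementation therefore needs one more datum: how much the input matrix can change during a few sampling intervals. This datum determines the threshold capacity $\bar\delta/\gamma(\omega_0)$ in Theorem~\ref{th:dig} and the order of accuracy $\tau+\omega(\tau)$ in Theorem~\ref{th:dir}.

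\begin{thebibliography}{99}

\bibitem{filippov} A.~F. Filippov, \emph{Differential Equations with Discontinuous Righthand Sides}. Kluwer, 1988.

\bibitem{utkin} V.~I. Utkin, \emph{Sliding Modes in Control and Optimization}. Springer, 1992.

\bibitem{obeid} H.~Obeid, L.~Fridman, S.~Laghrouche, and M.~Harmouche, ``Barrier function-based adaptive sliding mode control,'' \emph{Automatica}, vol.~93, 2018.

\bibitem{ovalle} L.~Ovalle, A.~Gonzalez, L.~Fridman, and H.~Haimovich, ``Discrete implementations of sliding-mode controllers with barrier-function adaptations require a revised framework,'' arXiv:2502.15201, 2025.

\bibitem{haimovich} H.~Haimovich, R.~Aldana-L\'opez, R.~Seeber, and D.~G\'omez-Guti\'errez, ``Implementing prescribed-time convergent control: sampling and robustness,'' arXiv:2211.08187, 2022.

\bibitem{lanza} L.~Lanza, D.~Dennst\"adt, K.~Worthmann, P.~Schmitz, G.~D. \c{S}en, S.~Trenn, and M.~Schaller, ``Sampled-data funnel control and its use for safe continual learning,'' \emph{Systems \& Control Letters}, vol.~192, 2024.

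\bibitem{dennstadt} D.~Dennst\"adt, ``Model predictive control for output tracking with prescribed performance,'' arXiv:2602.22458, 2026.

\bibitem{baida} S.~V. Baida, ``Unit sliding mode control in continuous- and discrete-time systems,'' \emph{International Journal of Control}, vol.~57, 1993.

\bibitem{martensson} B.~M{\aa}rtensson, ``The unmixing problem,'' \emph{IMA Journal of Mathematical Control and Information}, vol.~8, 1991.

\bibitem{oliveira} T.~R. Oliveira, A.~J. Peixoto, and L.~Hsu, ``Sliding mode control of uncertain multivariable nonlinear systems with unknown control direction via switching and monitoring function,'' \emph{IEEE Transactions on Automatic Control}, vol.~55, 2010.

\bibitem{cls} F.~H. Clarke, Yu.~S. Ledyaev, and R.~J. Stern, ``Asymptotic stability and smooth Lyapunov functions,'' \emph{Journal of Differential Equations}, vol.~149, 1998.

\bibitem{ks} N.~N. Krasovski\u{\i} and A.~I. Subbotin, \emph{Game-Theoretical Control Problems}. Springer, 1988.

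\bibitem{blackwell} D.~Blackwell, ``An analog of the minimax theorem for vector payoffs,'' \emph{Pacific Journal of Mathematics}, vol.~6, 1956.

\bibitem{utkinshi} V.~Utkin and J.~Shi, ``Integral sliding mode in systems operating under uncertainty conditions,'' in \emph{Proc. 35th IEEE Conference on Decision and Control}, 1996.

\bibitem{barkana} I.~Bar-Kana, ``Parallel feedforward and simplified adaptive control,'' \emph{International Journal of Adaptive Control and Signal Processing}, vol.~1, 1987.

\bibitem{kz} M.~A. Krasnosel'ski\u{\i} and P.~P. Zabre\u{\i}ko, \emph{Geometrical Methods of Nonlinear Analysis}. Springer, 1984.

\bibitem{coron} J.-M. Coron, ``A necessary condition for feedback stabilization,'' \emph{Systems \& Control Letters}, vol.~14, 1990.

\bibitem{kvalheim} M.~D. Kvalheim, ``Obstructions to asymptotic stabilization,'' \emph{SIAM Journal on Control and Optimization}, vol.~61, 2023.

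\bibitem{vidyasagar} M.~Vidyasagar, \emph{Control System Synthesis: A Factorization Approach}. MIT Press, 1985.

\bibitem{whitehead} G.~W. Whitehead, ``On the homotopy groups of spheres and rotation groups,'' \emph{Annals of Mathematics}, vol.~43, 1942.

\bibitem{ryu} E.~K. Ryu, R.~Hannah, and W.~Yin, ``Scaled relative graphs: nonexpansive operators via 2D Euclidean geometry,'' \emph{Mathematical Programming}, vol.~194, 2022.

\bibitem{drazenovic} B.~Dra\v{z}enovi\'c, ``The invariance conditions in variable structure systems,'' \emph{Automatica}, vol.~5, 1969.

\bibitem{su} W.-C. Su, S.~V. Drakunov, and \"U.~\"Ozg\"uner, ``An $O(T^2)$ boundary layer in sliding mode for sampled-data systems,'' \emph{IEEE Transactions on Automatic Control}, vol.~45, 2000.

\end{thebibliography}
\end{document}
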